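# Weak Vector Quasi-Variational Inequalities: A One-Step Proof of Well-Posedness on Compact Sets

Claude

*Autonomous unpublished manuscript*

We give a short proof of a theorem of Lignola and Morgan: on a compact set, a Weak Vector Quasi-Variational Inequality with a continuous operator and a closed, lower semicontinuous, nonempty-valued constraint mapping is well-posed whenever it is solvable, and so is its linearized form. The proof rests on one distance estimate and needs neither convexity nor finite dimension.

*Keywords:* Vector quasi-variational inequality, well-posedness, approximating sequence, set-valued mapping, distance function

## 1. Introduction

Vector Quasi-Variational Inequalities combine the vector inequalities of F. Giannessi [6] with the solution-dependent constraints of A. Bensoussan and J.-L. Lions [3]. Their well-posedness, modelled on that of Tikhonov [12], was defined by M. B. Lignola and J. Morgan in [9], following the scalar study [8].

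The main well-posedness theorem of [9] is its Proposition 3.5. It concerns a compact convex subset of $\mathbb R^k$, a continuous operator and a closed, lower semicontinuous constraint mapping with nonempty convex values. It states that the weak problem ((WVQ) for short) and its linearized form ((WVL) for short) are each well-posed if and only if they are solvable. Later, well-posedness of vector quasi-equilibrium problems was treated by the methods of sensitivity analysis in [2], and for moving cones in [1]. Problems with functional constraints were considered in [13], [10] and [11], the last two also using gap functions.

The proof in [9] shows first that the limit of an approximating sequence is feasible, and then that it satisfies the inequality. The shortest other proof known to us, the usual closedness argument of sensitivity analysis, has the same two steps. Our aim is to remove the first one. We regard the constraint and the inequality together as membership in a single *fixed* closed set and measure the distance from that set. This distance is automatically continuous, so one passage to the limit gives both conditions, for both problems.

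The way lower semicontinuity enters is classical and goes back at least to Berge's treatment of marginal functions [4]. Measuring the defect of a point by a real function is the idea behind gap functions. What we propose is the particular choice of that function.

Section 2 fixes the notation. Section 3 contains the proof and a comparison with the earlier arguments, followed by the consequences for the non-weak problems and by examples on the role of the assumptions. No result of [9] is used.

## 2. Notation and Preliminaries

Throughout, $E$ and $Z\neq\{0\}$ are real Banach spaces, $K\subseteq E$ is nonempty and closed, and $C\subseteq Z$ is a closed, convex, pointed cone with nonempty interior. As in Section 3 of [9], the cone is fixed. The operator $A$ maps $K$ into the normed space $L(E,Z)$ of continuous linear mappings, and $\langle Au,h\rangle$ is the value of $Au$ at $h$.

A set-valued mapping $S$ from $K$ to $K$ is:

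- *closed* if $\operatorname{graph}S=\{(u,w):u\in K,\ w\in S(u)\}$ is closed;
- *lower semicontinuous* if, whenever $u_n\to u$ in $K$ and $v\in S(u)$, there are $v_n\in S(u_n)$ with $v_n\to v$.

The four problems of [9] have the common form

$$
(P)\qquad \text{find } u\in K \text{ such that}\quad u\in S(u)\quad\text{and}\quad f(u,v)\in D\quad\forall\,v\in S(u),
$$

with the following data.

| Problem | $f(u,v)$ | $D$ | Solution set |
|---|---|---|---|
| (WVQ) | $\langle Au,v-u\rangle$ | $Z\setminus(-\operatorname{int}C)$ | $WQ_o$ |
| (WVL) | $\langle Av,v-u\rangle$ | $Z\setminus(-\operatorname{int}C)$ | $WL_o$ |
| (VQ) | $\langle Au,v-u\rangle$ | $(Z\setminus(-C))\cup\{0\}$ | $Q_o$ |
| (VL) | $\langle Av,v-u\rangle$ | $(Z\setminus(-C))\cup\{0\}$ | $L_o$ |

For the two weak problems, $D$ is closed. If $A$ is continuous, so is $f$, because $\langle\cdot,\cdot\rangle$ is a bounded bilinear mapping.

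**Definition 2.1 ([9]).** Given $\varepsilon\in C$, a point $u\in K$ is an *$\varepsilon$-solution* of $(P)$ if

$$
d(u,S(u))\le\|\varepsilon\|\qquad\text{and}\qquad f(u,v)+\varepsilon\in D\quad\forall\,v\in S(u).
$$

A sequence $(u_n)_n$ is *approximating* for $(P)$ if each $u_n$ is an $\varepsilon_n$-solution, where $\varepsilon_n\in C$ and $\varepsilon_n\to0$.

Since $0\notin\operatorname{int}C$, the solutions and approximating sequences of (VQ) and (VL) are also solutions and approximating sequences of (WVQ) and (WVL), respectively.

## 3. Well-posed Problems on Compact Sets

**Definition 3.1 ([9]).** Problem $(P)$ is *well-posed* when it is solvable and each of its approximating sequences has a solution as a subsequential limit.

The next statement is Proposition 3.5 of [9], without the assumptions that $E=\mathbb R^k$ and that $K$ and the values of $S$ are convex.

**Proposition 3.2.** *Let $K$ be compact, and suppose that:*

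*i) $S$ is closed and lower semicontinuous, with nonempty values;*

*ii) $A$ is continuous on $K$.*

*Then each of the problems (WVQ) and (WVL) is well-posed if and only if it has a solution.*

**Proof.** Necessity is part of the definition. For sufficiency, give $E\times E\times Z$ the sum norm, and consider the closed set $M=\operatorname{graph}S\times D$ and the continuous function

$$
r(u,v)=d\big((u,u,f(u,v)),\,M\big).
$$

If $u$ is an $\varepsilon$-solution and $v\in S(u)$, then $M$ contains $\{u\}\times S(u)\times\{f(u,v)+\varepsilon\}$, so

$$
r(u,v)\le d(u,S(u))+\|\varepsilon\|\le2\|\varepsilon\|. \tag{1}
$$

Let $(u_n)_n$ be approximating. After passing to a subsequence, $u_n\to u_o\in K$. Every point $v$ of the nonempty set $S(u_o)$ is a limit of points $v_n\in S(u_n)$, and (1) gives

$$
r(u_o,v)=\lim_n r(u_n,v_n)=0.
$$

Hence $(u_o,u_o,f(u_o,v))\in M$, that is, $u_o\in S(u_o)$ and $f(u_o,v)\in D$. Thus $u_o$ is a solution. ∎

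**Remark 3.3.** In [9], feasibility is deduced from the inequality $d(u_o,S(u_o))\le\liminf_n d(u_n,S(u_n))$, which needs its own proof because the set $S(u_n)$ moves. The usual closedness argument is shorter. It selects almost nearest points $w_n\in S(u_n)$, checks that $w_n\to u_o$, deduces $u_o\in S(u_o)$, and then treats the inequality with a second sequence. The three proofs compare as follows.

| | Proof in [9] | Closedness argument | Proof above |
|---|---|---|---|
| Subsequences extracted | 3 | 1 | 1 |
| Auxiliary sequences | 2 | 2 | 1 |
| Arguments by contradiction | 2 | 0 | 0 |
| Separate limit argument for feasibility | yes | yes | no |

The remaining subsequence is the one required by Definition 3.1, and the remaining auxiliary sequence is the one in the definition of lower semicontinuity. The closedness argument is already short, so the saving over it is modest: its feasibility step is absorbed into the estimate (1).

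Corollary 3.6 of [9] concerns the non-weak problems in the convex, finite dimensional case. It states that (VQ) and (VL) are well-posed if $Q_o=WQ_o$ and $A$ is *W-monotone*, meaning that

$$
\langle Au-Av,u-v\rangle\in\operatorname{int}C\qquad\text{for all distinct } u,v\in K.
$$

We recover it below and show that each of its conclusions needs only one of these two assumptions. The statement includes the existence of solutions, which is left implicit in [9]. We obtain existence by scalarization and the classical projection argument (see Chan and Pang [5]). Part c) uses Minty's segment argument, as in [7] and [9].

**Corollary 3.4.** *In addition to the assumptions of Proposition 3.2, let $E=\mathbb R^k$ and let $K$ and the values of $S$ be convex. Then:*

*a) (WVQ) is well-posed;*

*b) (VQ) is well-posed if and only if $Q_o=WQ_o$;*

*c) if $A$ is W-monotone, (WVL) and (VL) are well-posed.*

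**Proof.** a) By Proposition 3.2, it suffices to find a solution. Separating $0$ from $\operatorname{int}C$, take $\lambda\in Z^*$ strictly positive on $\operatorname{int}C$. Define the continuous mapping $a:K\to\mathbb R^k$ by $a(u)\cdot h=\lambda(\langle Au,h\rangle)$. Let $T(u)$ be the Euclidean projection of $u-a(u)$ onto $S(u)$, that is, the unique point $p$ with

$$
p\in S(u)\qquad\text{and}\qquad (p-u+a(u))\cdot(v-p)\ge0\quad\forall\,v\in S(u). \tag{2}
$$

If $u_n\to u$ and $T(u_n)\to p$, then $p\in S(u)$ because $S$ is closed. For each $v\in S(u)$, the inequality in (2) passes to the limit along points $v_n\in S(u_n)$ converging to $v$. So $T:K\to K$ has a closed graph, and it is continuous since $K$ is compact.

By Brouwer's theorem, $T$ has a fixed point $u$. Then (2) gives $u\in S(u)$ and $\lambda(\langle Au,v-u\rangle)\ge0$ for all $v\in S(u)$. Hence $u\in WQ_o$.

b) If $Q_o=WQ_o$, the claim follows from a), since a sequence that is approximating for (VQ) is approximating for (WVQ).

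Conversely, let (VQ) be well-posed, and take $u\in WQ_o$ and $e\in\operatorname{int}C$. From $C+\operatorname{int}C\subseteq\operatorname{int}C$ we get $\langle Au,v-u\rangle+e/n\notin-C$ for all $v\in S(u)$ and $n\ge1$. The constant sequence $u$ is therefore approximating for (VQ), and so $u\in Q_o$.

c) We show that

$$
WQ_o\subseteq L_o\subseteq WL_o\subseteq WQ_o. \tag{3}
$$

Let $u\in WQ_o$ and $v\in S(u)$. If $\langle Av,v-u\rangle$ were a nonzero element of $-C$, then $v\ne u$ and

$$
\langle Au,v-u\rangle=\langle Av,v-u\rangle-\langle Av-Au,v-u\rangle\in-\operatorname{int}C,
$$

which is excluded. This proves the first inclusion, and the second was noted in Section 2.

For the third, let $u\in WL_o$, $v\in S(u)$ and $v_t=u+t(v-u)\in S(u)$, where $0<t\le1$. Then

$$
\langle Av_t,v-u\rangle=t^{-1}\langle Av_t,v_t-u\rangle\notin-\operatorname{int}C,
$$

and letting $t\to0$ gives $\langle Au,v-u\rangle\notin-\operatorname{int}C$.

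By (3) and a), $L_o=WL_o\neq\emptyset$. Proposition 3.2 shows that (WVL) is well-posed. So is (VL), whose approximating sequences are approximating for (WVL). ∎

The proof of Proposition 3.2 uses compactness, closedness, lower semicontinuity and continuity once each. None of the four can be omitted, for either problem.

**Example 3.5.** Take $E=Z=\mathbb R$ and $C=[0,+\infty[$. In each row, only the indicated assumption fails.

| Assumption | $K$ | $S(u)$ | $Au$ | $WQ_o=WL_o$ |
|---|---|---|---|---|
| $K$ compact | $[0,+\infty[$ | $K$ | $0$ | $[0,+\infty[$ |
| $S$ closed | $[0,1]$ | $\{1\}$ if $u=0$, otherwise $K$ | $0$ | $]0,1]$ |
| $S$ lower semicontinuous | $[0,1]$ | $K$ if $u=0$, otherwise $\{u\}$ | $-1$ | $]0,1]$ |
| $A$ continuous | $[0,1]$ | $[0,1-u]$ | $-1$ if $u\in\{0,1\}$, otherwise $0$ | $]0,\frac12]$ |

Every sequence of solutions is approximating, so a well-posed problem has a compact solution set. All these problems are therefore solvable but not well-posed.

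Finally, the additional conditions in parts b) and c) of Corollary 3.4 are not superfluous.

**Example 3.6.** Let $E=Z=\mathbb R$, $C=[0,+\infty[$, $S(u)=K=[-1,1]$ and $Au=-u$. In (WVL), the choices $v=1$ and $v=-1$ require $u\ge1$ and $u\le-1$. Thus neither linearized problem has a solution.

**Example 3.7.** Let $E=\mathbb R$, $Z=\mathbb R^2$, $C=[0,+\infty[^2$, $S(u)=K=[0,1]$ and $Au=(u,u-1)$. The operator is W-monotone, $Q_o=\,]0,1[$ and $WQ_o=[0,1]$. By Corollary 3.4, (VL) is well-posed and (VQ) is not. In particular, the implication from well-posedness of (VL) to that of (VQ), stated in Proposition 3.3 of [9], needs an assumption beyond W-monotonicity.
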